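# Sharp Duality Estimates for Convex Optimal Control Problems with Higher Order Evolution Differential Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the dual problem which Mahmudov associated with a convex Mayer problem for second order differential inclusions. For inclusions of any order, we strengthen the equality of the primary and dual values to a sharp estimate. For an autonomous inclusion with bounded graph satisfying a nondegeneracy condition, polynomial adjoint arcs of degree $N$ leave a duality gap $O(N^{-2})$. Arbitrary convex state and mixed constraints are allowed, and the Euler–Lagrange inclusion need not have a solution. Time dependence of smoothness $\alpha\le2$ gives the order $N^{-\alpha}$. No $N$-dimensional linear space of adjoint arcs achieves a better order uniformly over these classes. For unbounded graphs the original gap may be infinite, and we remove it by an infimal convolution. The main tool is a positive polynomial operator which commutes with integration up to $\pi^2/N^2$.

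**AMS Subject Classifications.** 34A60, 49N15, 49M25, 90C46, 41A36.

## 1. Introduction

Dual problems provide lower bounds and certificates of optimality for control problems described by differential inclusions (DFIs). In the paper [11] a dual problem for second order convex DFIs is obtained as a formal limit of discrete-approximate problems. Theorem 5.2 of that paper states that the Euler–Lagrange type inclusion is a duality relation and that the optimal values coincide. Its proof establishes the equality when the Euler–Lagrange and transversality conditions have an absolutely continuous solution. Without this proviso the equality can fail (Example 5.1 below). The papers [12, 13] extend the approach to higher order DFIs.

General equality theorems go back to Rockafellar [15]. State constraints lead to adjoint arcs of bounded variation, which are studied in [16, 14, 10]. These results are qualitative: they do not say how complicated an adjoint arc must be to certify a given accuracy. In the papers [2] and [1] polynomial primal and dual bounds are shown to converge, without a rate, for continuous linear and semidefinite programs. The estimates in [8] for dual finite elements rely on regularity of the solution. The work [9] obtains a rate for Gauss collocation under control constraints, assuming strong convexity and two square integrable derivatives of the state and costate.

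In the present work neither strong convexity nor such regularity is needed. Let $D_N$ be the supremum of the dual functional of [11] over polynomials of degree at most $N$. For nondegenerate problems whose graphs and initial set lie in a ball of radius $R$, we prove
$$0\le \inf(P_C)-D_N\le \kappa R\left[3(\pi/N)^2+8L(\pi/N)^\alpha\right].$$
Here $\alpha\in(0,2]$ and $L$ describe the time dependence, $L=0$ in the autonomous case, and $\kappa$ is independent of $N$. Nondegeneracy may be replaced by solvability of the Euler–Lagrange conditions, as in [11].

The order $N^{-2}$ does not follow from approximation of an optimal adjoint arc in norm. Such an arc may jump, and then polynomials approximate it in $L^1$ only to order $N^{-1}$.

Several ingredients are known. Our kernel is a Legendre convolution [7]. Positive polynomial kernels and extremal zeros of orthogonal polynomials give rates $N^{-2}$ in finite-dimensional polynomial optimization [4, 6]. A qualitative commutation of mollifiers with integration, combined with strict feasibility, is used in [1]. The new step is the pointwise commutator bound of Lemma 4.2. To the best of our knowledge, the resulting Theorems 5.1–5.3 are new.

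The material is arranged as follows.

In *Section 2* the primary and dual problems and the hypotheses are formulated.

In *Section 3* the dual functional is regularized by infimal convolution, and its value over polynomials is expressed through a moment problem.

*Section 4* converts solutions of the moment problem into almost feasible polynomial trajectories.

In *Section 5* the duality theorems and their sharpness are proved. We also obtain finite-dimensional primary and dual problems for which the passage to the limit is rigorous and has the same order.

## 2. Needed Facts and Formulation of the Problems

For a tuple $\zeta=(\zeta_0,\dots,\zeta_l)$ of vectors of $\mathbb R^n$ put $\|\zeta\|=\max_j|\zeta_j|$ and $\|\zeta\|_*=\sum_j|\zeta_j|$. Distances and the closed balls $B_R$ centred at zero refer to $\|\cdot\|$. We write $W_A$ for the support function of $A$, $\varphi^*$ for the conjugate of $\varphi$, and $\oplus$ for infimal convolution. For a nonempty closed convex set $A$,
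$$\operatorname{dist}(\zeta,A)=\sup\{\langle\xi,\zeta\rangle-W_A(\xi):\|\xi\|_*\le1\}.\tag{1}$$
Scalar or vector polynomials of degree at most $N$ form the space $\Pi_N$. For measurable selections we refer to [17, Chapter 14].

Fix $m\ge1$. For $x\in W^{m,1}([0,1];\mathbb R^n)$ put
$$Z_x=(x,\dots,x^{(m-1)}),\qquad J_x=(x,\dots,x^{(m)}).$$
For $\zeta=(\zeta_0,\dots,\zeta_m)$ put $\hat\zeta=(\zeta_0,\dots,\zeta_{m-1})$. The primary problem is
$$(P_C)\qquad \text{minimize }\varphi(Z_x(1)),\qquad x^{(m)}(t)\in F(Z_x(t),t)\ \text{ a.e.},\qquad Z_x(0)\in Q.$$
Its value is denoted by $V$.

Throughout, $\varphi:\mathbb R^{mn}\to\mathbb R$ is convex, $Q$ is closed and convex, and $C(t)=\operatorname{gph}F(\cdot,t)$ is closed, convex and measurable in $t$. Empty values of $F$ are allowed, so state constraints are included.

A number $R\ge1$ is *admissible* if $Q_R=Q\cap B_R$ and all the sets $C_R(t)=C(t)\cap B_R$ are nonempty. We assume that such numbers exist. The problem is *bounded* if $Q$ and all $C(t)$ lie in one ball $B_R$.

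For an absolutely continuous arc $p=(p_0,\dots,p_{m-1})$ set
$$\Lambda p=(p_0',\ p_1'+p_0,\ \dots,\ p_{m-1}'+p_{m-2},\ p_{m-1}),$$
so that $\langle p,Z_x\rangle'=\langle\Lambda p,J_x\rangle$. The dual problem is
$$(P_C^*)\qquad\text{maximize }\ I^*(p)=-\varphi^*(-p(1))-W_Q(p(0))-\int_0^1W_{C(t)}(\Lambda p(t))\,dt.$$
For $m=2$ and $Q=Q_0\times Q_1$, the substitution $p_1=x^*$, $p_0=-x^{*\prime}-v^*$ gives exactly the dual functional of [11]. This substitution is a bijection on pairs of polynomials of degree at most $N$.

For feasible $x$, integration by parts writes $E(x,p)=\varphi(Z_x(1))-I^*(p)$ as a sum of three nonnegative terms:
$$\begin{aligned}E(x,p)={}&\big[\varphi(Z_x(1))+\varphi^*(-p(1))+\langle p(1),Z_x(1)\rangle\big]\\&+\big[W_Q(p(0))-\langle p(0),Z_x(0)\rangle\big]+\int_0^1\big[W_{C(t)}(\Lambda p)-\langle\Lambda p,J_x\rangle\big]dt.\end{aligned}\tag{2}$$
Their vanishing expresses the two transversality conditions and the Euler–Lagrange inclusion. For $m=2$ these are conditions (a)–(d) of [11, Section 5].

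**Definition 2.1** Let $0<\alpha\le2$ and $L\ge0$. Condition $(T_\alpha)$ means the following. Whenever $t\in[0,1]$, $\|\xi\|_*\le1$ and $W_{C(t)}(\xi)<\infty$, there are $\beta\in[-L,L]$ and $\eta\in\mathbb R^{mn}$ with $\|\eta\|_*\le L$ such that
$$\langle\xi,\zeta\rangle\le W_{C(t)}(\xi)+(s-t)\big(\beta+\langle\eta,\hat\zeta\rangle\big)+L(1+\|\hat\zeta\|)|s-t|^\alpha\tag{3}$$
for all $s\in[0,1]$ and $\zeta\in C(s)$.

Every autonomous mapping satisfies $(T_2)$ with $L=0$. If $C(\cdot)$ is $\alpha$-Hölder in the Hausdorff distance, then (3) holds with $\beta=0$ and $\eta=0$.

Condition $(T_2)$ also holds for
$$F(z,t)=A(t)z+g(t)+F_0(z-\psi(t)),$$
where $F_0$ has an arbitrary closed convex graph and $A,g,\psi$ have Lipschitz derivatives. Indeed, move $\zeta\in C(s)$ to a point $\zeta^t\in C(t)$ by keeping the corresponding point of $\operatorname{gph}F_0$ fixed. Then
$$\zeta-\zeta^t=(s-t)\big(\psi'(t),\,A'(t)\hat\zeta+A(t)\psi'(t)+g'(t)\big)+O\big((1+\|\hat\zeta\|)|s-t|^2\big).$$

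**Definition 2.2** We use two nondegeneracy conditions.

**(N1)** There are a feasible $\bar x$ with bounded $\bar x^{(m)}$ and numbers $r,R_0>0$ such that, for a.e. $t$ and all $\omega\in B_r$, the set $F(Z_{\bar x}(t)+\omega,t)$ contains a vector of length at most $R_0$.

**(N2)** There are $\bar x\in C^m$ and $r>0$ with $Z_{\bar x}(0)\in Q$ and $J_{\bar x}(t)+B_r\subset C(t)$ for all $t$.

Clearly (N2) implies (N1). Under (N1) both the graph and $Q$ may have empty interior.

**Definition 2.3** A pair $(x,b)$ is *$\rho$-feasible* if
$$Z_x(0)\in Q,\qquad \operatorname{dist}(J_x(t),C(t))\le\rho\ \text{ a.e.},\qquad\|Z_x(1)-b\|\le\rho.$$
The infimum of $\varphi(b)$ over these pairs is denoted by $V(\rho)$. The value of $(P_C)$ under the additional constraint $\|J_x(t)\|\le R$ a.e. is denoted by $V_R$.

## 3. Infimal Convolution and Duality for Polynomial Adjoint Arcs

Let $R$ be admissible. Define $I_R^*$ by replacing the support functions in $I^*$ with
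$$W_{Q_R}=W_Q\oplus R\|\cdot\|_*,\qquad W_{C_R(t)}=W_{C(t)}\oplus R\|\cdot\|_*.$$
No closure is needed in these formulas, because the convolutions are finite everywhere. Put
$$D_{N,R}=\sup\{I_R^*(p):p\in\Pi_N\},\qquad N\ge2.$$
For a bounded problem we take $B_R$ containing $Q$ and the graphs. Then $I_R^*=I^*$ and $V_R=V$, and we omit the index $R$.

To treat discrete problems at the same time, let $\nu$ be either Lebesgue measure on $[0,1]$ or a finitely supported positive measure on $[0,1]$ which integrates $\Pi_{2N+m-3}$ exactly. In particular, $\nu$ integrates $\Pi_N$ exactly. For $m=2$ the Gauss rule with $N$ nodes is allowed. Replacing $dt$ by $d\nu$ in $I_R^*$ defines the value $D_{N,R}^\nu$.

**Definition 3.1** A *moment trajectory* is a triple $(a,b,\zeta)$, where $a\in Q_R$, $b\in\mathbb R^{mn}$ and $\zeta$ is measurable with $\zeta(t)\in C_R(t)$ $\nu$-a.e., such that
$$q(1)b_j-q(0)a_j=\int(q'\zeta_j+q\zeta_{j+1})\,d\nu,\qquad j=0,\dots,m-1,\tag{4}$$
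for all scalar $q\in\Pi_N$.

**Theorem 3.1** *The value $D_{N,R}^\nu$ is the minimum of $\varphi(b)$ over all moment trajectories, and is $+\infty$ if there are none.*

*Proof.* Let $X$ consist of the pairs $(a,\zeta)$ with $a\in Q_R$ and $\zeta$ a measurable selection of $C_R$. This set is convex and weakly compact in $\mathbb R^{mn}\times L^2(\nu)$. For $p\in\Pi_N$ with $-p(1)\in\operatorname{dom}\varphi^*$ put
$$\mathcal L(a,\zeta;p)=-\varphi^*(-p(1))-\langle p(0),a\rangle-\int\langle\Lambda p,\zeta\rangle\,d\nu.$$
By measurable selection, $D_{N,R}^\nu=\sup_p\min_X\mathcal L$.

The minimax theorem [5] permits the interchange of minimum and supremum for a real function which is convex and lower semicontinuous on a compact convex set in one variable, and concave on a convex set in the other. Hence $D_{N,R}^\nu=\min_X\sup_p\mathcal L$.

Given $(a,\zeta)$, set $b_j=a_j+\int\zeta_{j+1}d\nu$, as (4) requires for $q=1$. Then
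$$\mathcal L=-\varphi^*(-p(1))-\langle p(1),b\rangle+\ell(p),\qquad \ell(p)=\langle p(1),b\rangle-\langle p(0),a\rangle-\int\langle\Lambda p,\zeta\rangle\,d\nu.$$
The linear functional $\ell$ vanishes on constants, while $p(1)$ and $p-p(1)$ vary independently. Thus $\sup_p\mathcal L$ equals $\varphi^{**}(b)=\varphi(b)$ if $\ell=0$ on $\Pi_N$, and equals $+\infty$ otherwise. The condition $\ell=0$ is (4). □

The following qualitative consequence is essentially known (compare [15, 1]).

**Theorem 3.2** *For every admissible $R$, the values $D_{N,R}$ increase to $V_R$.*

*Proof.* A trajectory $x$ competing for $V_R$ gives the moment trajectory $(Z_x(0),Z_x(1),J_x)$. Therefore $D_{N,R}\le V_R$.

Suppose that the nondecreasing sequence $D_{N,R}$ is bounded. A subsequence of the minimizers in Theorem 3.1 converges weakly to a triple $(a,b,\zeta)$ with $(a,\zeta)\in X$ and $\varphi(b)=\lim D_{N,R}$. This triple satisfies (4) for every polynomial, hence for every $q\in C^1$. So for $j<m$ the function $\zeta_j$ is absolutely continuous, with derivative $\zeta_{j+1}$ and endpoint values $a_j,b_j$. Thus $V_R\le\varphi(b)$. □

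## 4. Construction of Polynomial Trajectories

The components of a moment trajectory are merely measurable. We average all of them with one positive kernel, which respects convex constraints. The task is to keep the averages close to the successive derivatives of a single function.

**Lemma 4.1** *There is a nonnegative $k\in\Pi_{N-2}$ such that*
$$\int_0^1k(u)\,du=1,\qquad\varepsilon:=\int_0^1u\,k(u)\,du\le\min\{1,\pi^2/N^2\}.$$

*Proof.* Let $l=\lfloor N/2\rfloor$, and let $u_1$ be the smallest zero of the shifted Legendre polynomial $\mathcal P_l$ on $[0,1]$. Take $k$ proportional to $(\mathcal P_l(u)/(u-u_1))^2$. The Gauss rule with $l$ nodes gives $\varepsilon=u_1$. By Bruns' inequality [18, Theorem 6.21.2], $u_1=\sin^2(\theta/2)$ with $0<\theta<2\pi/(2l+1)$. Finally, $2l+1\ge N$. □

For $t,s\in[0,1]$ and a polynomial $f$, put
$$h(t,s,\gamma)=t+s-2ts-2\sqrt{t(1-t)s(1-s)}\cos\gamma,\qquad f^\sharp(t,s)=\frac1\pi\int_0^\pi f(h(t,s,\gamma))\,d\gamma.$$
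Odd powers of $\cos\gamma$ integrate to zero. Hence $f^\sharp$ is a symmetric polynomial of degree at most $\deg f$ in each variable.

Write $t=\sin^2(\theta_t/2)$ with $\theta_t\in[0,\pi]$, and similarly for the other variables. Then
$$1-2h=\cos\theta_t\cos\theta_s+\sin\theta_t\sin\theta_s\cos\gamma.\tag{5}$$
This is the spherical law of cosines, and in particular $0\le h\le1$. Our kernel is $K=k^\sharp\ge0$.

**Proposition 4.1** *For every $t\in[0,1]$,*
$$\int_0^1K(t,s)\,ds=1,\quad\int_0^1K(t,s)(s-t)\,ds=\varepsilon(1-2t),\quad\int_0^1K(t,s)(s-t)^2ds\le\varepsilon.\tag{6}$$
*The same relations hold with $d\nu(s)$ in place of $ds$.*

*Proof.* Let $t,s\in(0,1)$ and let $\gamma$ be uniformly distributed on $(0,\pi)$. The density $w(t,s,u)$ of $h(t,s,\gamma)$ at $u$ equals $\pi^{-1}\Delta^{-1/2}$ where $\Delta>0$, and zero elsewhere. Here
$$\Delta=4t(1-t)s(1-s)-(t+s-2ts-u)^2=2(ts+tu+su)-t^2-s^2-u^2-4tsu.$$
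Thus $w$ is symmetric in all three variables, and
$$f^\sharp(t,s)=\int_0^1f(u)\,w(t,s,u)\,du.\tag{7}$$
By symmetry, $w(t,\cdot,u)$ is the density of $h(t,u,\gamma)$. Its mass is $1$, its first moment about $t$ is $u(1-2t)$, and its second moment about $t$ is
$$u^2(1-2t)^2+2t(1-t)u(1-u)\le u.$$
Integration against $k(u)\,du$ proves (6), and the endpoints follow by continuity. The integrands in (6) belong to $\Pi_N$, which gives the last assertion. □

The commutator of averaging and integration has the kernel
$$c(t,s)=\int_s^1K(t,\sigma)\,d\sigma-\int_0^tK(\tau,s)\,d\tau.$$

**Lemma 4.2** *Let $\bar k(u)=\int_u^1k$ and $\Gamma=\bar k^\sharp$. Then, for all $t,s\in[0,1]$,*
$$|c(t,s)|\le\Gamma(t,s)\le1,\qquad\int\Gamma(t,s)\,d\nu(s)=\varepsilon.\tag{8}$$

*Proof.* Since $0\le\bar k\le1$, we have $\Gamma\le1$. Also $\Gamma(t,\cdot)\in\Pi_{N-1}$, so (7) gives $\int\Gamma\,d\nu=\int_0^1\bar k=\varepsilon$.

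For $t,s,u\in(0,1)$ define
$$G_t=\int_0^tw(t',s,u)\,dt',\qquad G_s=\int_0^sw(t,s',u)\,ds',\qquad G_u=\int_0^uw(t,s,u')\,du'.$$
By (7) and Fubini's theorem,
$$c(t,s)=\int_0^1k(u)(1-G_s-G_t)\,du,\qquad\Gamma(t,s)=\int_0^1k(u)\,G_u\,du.$$
Since $c$ and $\Gamma$ are continuous, it suffices to show that
$$|1-G_s-G_t|\le G_u.\tag{9}$$

By (5), $G_u=0$ if $\theta_u\le|\theta_t-\theta_s|$, and $G_u=1$ if $\theta_u\ge\min\{\theta_t+\theta_s,\,2\pi-\theta_t-\theta_s\}$. Otherwise $\pi G_u$ is the angle opposite $\theta_u$ in the spherical triangle with sides $\theta_t,\theta_s,\theta_u$. The same description applies to $G_t$ and $G_s$. There are three cases.

*(i) One side is at least the sum of the other two.* Then $(G_t,G_s,G_u)$ is a permutation of $(1,0,0)$, and (9) holds.

*(ii) The sum of the sides is at least $2\pi$.* Then $G_t=G_s=G_u=1$, and (9) holds.

*(iii) The sides form a nondegenerate spherical triangle.* Its angle sum exceeds $\pi$, so $1-G_s-G_t<G_u$. The triangle which completes it to a lune of angle $\pi G_u$ has angles $\pi(1-G_t)$, $\pi(1-G_s)$ and $\pi G_u$. Their sum also exceeds $\pi$, so $G_s+G_t-1<G_u$. □

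**Remark 4.1** For even $N$ the bound $\int_0^1|c(t,s)|\,ds\le\varepsilon$ is optimal. Take any nonnegative kernel of degree at most $N-2$ in $s$ with unit integral in $s$. The Gauss rule with $N/2$ nodes gives $\int_0^1c(0,s)\,ds=\int_0^1sK(0,s)\,ds\ge u_1=\varepsilon$.

**Lemma 4.3** *Let $a,b$ and a $\nu$-integrable $\zeta$ satisfy (4). Define $Y$ and $x\in\Pi_{N+m-2}$ by*
$$Y(t)=\int K(t,s)\zeta(s)\,d\nu(s),\qquad x^{(m)}=Y_m,\qquad Z_x(0)=a.$$
*Put $\mu=\sup_t\int\Gamma(t,s)\|\zeta(s)\|\,d\nu(s)$. Then $\|J_x(t)-Y(t)\|\le3\mu$ for all $t$, and $\|Z_x(1)-b\|\le3\mu$.*

*Proof.* Apply (4) to $q(s)=\int_s^1K(t,\sigma)\,d\sigma$. Since $q(0)=1$ and $q(1)=0$, we obtain
$$Y_j(t)=a_j+\int q\,\zeta_{j+1}\,d\nu=a_j+\int_0^tY_{j+1}(\tau)\,d\tau+\int c(t,s)\zeta_{j+1}(s)\,d\nu(s).$$
By (8), the errors $e_j=Y_j-x^{(j)}$ satisfy $e_m=0$ and $|e_j(t)|\le\mu+\int_0^t|e_{j+1}|$. Downward induction gives $|e_j(t)|\le\mu\exp(t)\le3\mu$.

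The symmetry of $K$ and (4) with $q=1$ give $b_j=a_j+\int_0^1Y_{j+1}$. Hence $b_j-x^{(j)}(1)=\int_0^1e_{j+1}$, which proves the second bound. □

From now on, put
$$\rho_{N,R}=R\left[3(\pi/N)^2+8L(\pi/N)^\alpha\right].\tag{10}$$

**Proposition 4.2** *Suppose that $(T_\alpha)$ holds. Let $(a,b,\zeta)$ be a moment trajectory and let $x$ be the polynomial of Lemma 4.3. Then $(x,b)$ is $\rho_{N,R}$-feasible, and the distance bound holds at every $t\in[0,1]$.*

*Proof.* By (8), $\mu\le R\varepsilon$. In view of Lemmas 4.1 and 4.3, it suffices to prove
$$\operatorname{dist}(Y(t),C(t))\le8LR\,\varepsilon^{\alpha/2}.$$

Fix $t$ and put $q(s)=\int_s^1K(t,\sigma)(\sigma-t)\,d\sigma$, so that $q\in\Pi_N$. This function is nondecreasing on $[0,t]$ and nonincreasing on $[t,1]$, with $|q(0)|\le\varepsilon$ and $q(1)=0$. Hence $q\ge-\varepsilon$. By integration by parts and (6),
$$\int q\,d\nu=\int_0^1K(t,s)\,s(s-t)\,ds\le2\varepsilon.$$
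Since $|q|\le q+2\varepsilon$, we get $\int|q|\,d\nu\le4\varepsilon$. For $j<m$, relation (4) now yields
$$\left|\int K(t,s)(s-t)\zeta_j(s)\,d\nu(s)\right|=\left|q(0)a_j+\int q\,\zeta_{j+1}\,d\nu\right|\le5R\varepsilon.\tag{11}$$

Integrate (3), with $\zeta=\zeta(s)$, against the probability measure $K(t,s)\,d\nu(s)$. By (6), (11) and Jensen's inequality,
$$\langle\xi,Y(t)\rangle-W_{C(t)}(\xi)\le L\varepsilon+5LR\varepsilon+L(1+R)\varepsilon^{\alpha/2}\le8LR\,\varepsilon^{\alpha/2}.$$
Formula (1) completes the proof. □

## 5. Duality Theorems for Convex DFIs

We first remove the small violation of the constraints by the usual convex combination with a nondegenerate trajectory.

**Lemma 5.1** *Under (N1) there are $\delta>0$ and $M\in\mathbb R$ with the following property. For every $\rho>0$ and every $\rho$-feasible pair $(x,b)$, there is a feasible $\check x$ such that*
$$\varphi(Z_{\check x}(1))\le(1-\vartheta)\varphi(b)+\vartheta M,\qquad\vartheta=\frac{\rho}{\rho+\delta}.\tag{12}$$
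*If $x^{(m)}$ is bounded, then so is $\check x^{(m)}$.*

*Proof.* Choose a simplex $\Sigma$ with $B_{r'}\subset\Sigma\subset B_r\subset\mathbb R^{mn}$, where $r'>0$. For its vertices $\omega_i$ select measurable $v_i(t)\in F(Z_{\bar x}(t)+\omega_i,t)$ with $|v_i|\le R_0$.

Let $f(t,\cdot)$ be linear on the cone over each facet of $\Sigma$, with $f(t,\omega_i)=v_i(t)-\bar x^{(m)}(t)$. It has a Lipschitz constant $\lambda\ge1$ independent of $t$. By convexity,
$$J_{\bar x}(t)+(\omega,f(t,\omega))\in C(t),\qquad\omega\in\Sigma.$$
Put $\delta=\frac12r'\exp(-\lambda)$, and let $M$ be the maximum of $\varphi$ on $Z_{\bar x}(1)+B_r$.

Select a measurable $e$ with $\|e\|\le\rho$ and $J_x+e\in C$ a.e., and set $d=\delta e/\rho$. Solve
$$y^{(m)}=f(t,Z_y-\hat d)+d_m,\qquad Z_y(0)=0.$$
Since $\|Z_y'\|\le\lambda\|Z_y\|+2\lambda\delta$, Gronwall's inequality gives $\|Z_y\|\le2\delta(\exp\lambda-1)=r'-2\delta$. Therefore $J_{\bar x+y}-d\in C$ a.e., and $y^{(m)}$ is bounded.

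Put $\check x=(1-\vartheta)x+\vartheta(\bar x+y)$. Because $(1-\vartheta)e=\vartheta d$,
$$J_{\check x}=(1-\vartheta)(J_x+e)+\vartheta(J_{\bar x+y}-d)\in C\quad\text{a.e.}$$
Also $Z_{\check x}(0)\in Q$. Finally, $Z_{\check x}(1)=(1-\vartheta)b+\vartheta b'$, where
$$b'=Z_{\bar x+y}(1)+\frac\delta\rho\,(Z_x(1)-b)\in Z_{\bar x}(1)+B_r.$$
Convexity of $\varphi$ gives (12). □

**Lemma 5.2** *Under $(T_\alpha)$ and (N1), $V_R\to V$ as $R\to\infty$.*

*Proof.* Let $y$ be feasible. The triple $(a,b,\zeta)=(Z_y(0),Z_y(1),J_y)$ satisfies (4) for Lebesgue measure and every $N$. Apply Lemma 4.3. By (8), for every $A>0$,
$$\mu\le A\varepsilon+\int_{\{\|\zeta\|>A\}}\|\zeta\|\,ds.$$
Hence $\mu\to0$ as $N\to\infty$. By (1), (3) and (6),
$$\operatorname{dist}(Y(t),C(t))\le L\big(1+\max_s\|Z_y(s)\|\big)\big(\varepsilon^{1/2}+\varepsilon^{\alpha/2}\big).$$
Thus the polynomials $x$ of Lemma 4.3 give $\rho$-feasible pairs $(x,b)$ with $\rho\to0$. Lemma 5.1 converts them into feasible trajectories with bounded $m$-th derivative. Their costs have upper limit at most $\varphi(Z_y(1))$. As $V_R\ge V$ is nonincreasing in $R$, the assertion follows. □

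We can now prove the main result.

**Theorem 5.1** *Suppose that $(T_\alpha)$ holds. Let $N\ge2$ and let $R$ be admissible.*

*(i) Without any constraint qualification, $V(\rho_{N,R})\le D_{N,R}\le V_R$.*

*(ii) Let $V$ be finite. Suppose that either (N1) holds, or some feasible trajectory and some absolutely continuous arc satisfy the Euler–Lagrange and transversality conditions. Then there is $\kappa$, independent of $N$ and $R$, such that*
$$V-\kappa\rho_{N,R}\le D_{N,R}\le V_R.$$
*In particular, if the problem is bounded, or has an optimal solution with $\|J_{\tilde x}\|\le R$ a.e., then*
$$0\le V-D_{N,R}\le\kappa R\left[3(\pi/N)^2+8L(\pi/N)^\alpha\right].\tag{13}$$

*(iii) Under (N1), whether or not the problem is bounded or has a solution,*
$$V=\lim_{N\to\infty}D_{N,R_N}\qquad\text{whenever }R_N\to\infty\text{ and }R_N=o(N^\alpha).$$

*Proof.* (i) The upper bound is contained in Theorem 3.2. If $D_{N,R}<\infty$, Theorem 3.1 provides a moment trajectory with $\varphi(b)=D_{N,R}$. Proposition 4.2 then gives the lower bound.

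(ii) By (i), it suffices to show that $\varphi(b)\ge V-\kappa\rho$ for all $\rho$-feasible pairs $(x,b)$. Under (N1) this follows from (12), with $\kappa=(M-V)/\delta$.

In the other case, (2) gives an arc $p$ with $I^*(p)=V$. By Young's inequality and integration by parts,
$$\begin{aligned}\varphi(b)&\ge-\varphi^*(-p(1))-\langle p(0),Z_x(0)\rangle-\int_0^1\langle\Lambda p,J_x\rangle\,dt-\rho\|p(1)\|_*\\&\ge I^*(p)-\rho\Big(\|p(1)\|_*+\int_0^1\|\Lambda p\|_*\,dt\Big).\end{aligned}$$
The quantity in parentheses serves as $\kappa$. In both situations named before (13) we have $V_R=V$.

(iii) By Lemma 5.2, $V_{R_N}\to V$. This and the upper bound in (i) settle the case $V=-\infty$. If $V$ is finite, use (ii) and $\rho_{N,R_N}\to0$. □

For bounded problems we obtain a duality relation which remains valid when the Euler–Lagrange conditions have no solution.

**Corollary 5.1** *Let a bounded problem satisfy the hypotheses of Theorem 5.1(ii). Then $\inf(P_C)=\sup(P_C^*)$. A feasible $\tilde x$ is optimal if and only if there are $p^N\in\Pi_N$ for which the total residual (2) satisfies $E(\tilde x,p^N)=O(N^{-\alpha})$.*

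*Proof.* We have $E(\tilde x,p)=[\varphi(Z_{\tilde x}(1))-V]+[V-I^*(p)]$, and both brackets are nonnegative. Apply (13). □

We turn to discrete-approximate problems. Let $P_N$ be the infimum of $\varphi(Z_x(1))$ over $x\in\Pi_{N+m-2}$ with $Z_x(0)\in Q$ and $J_x(t)\in C(t)$ for all $t$. Let $P_N^\nu$ be the same infimum with the inclusion imposed only on the support of $\nu$.

**Theorem 5.2** *Let a bounded problem satisfy $(T_\alpha)$ and (N2). There are $\kappa$ and $N_0$ such that, for $N\ge N_0$ and every $\nu$ as in Section 3, each of the values $D_N$, $D_N^\nu$, $P_N^\nu$, $P_N$ differs from $V$ by at most $\kappa\rho_{N,R}$.*

*Proof.* Approximate $\bar x^{(m)}$ uniformly by a polynomial and keep the initial data. We may thus assume that $\bar x$ is a polynomial satisfying (N2) with radius $\delta=r/2$. Choose $N_0\ge2$ with $\bar x\in\Pi_{N_0+m-2}$, and let $M$ be the maximum of $\varphi$ on $Z_{\bar x}(1)+B_\delta$.

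If $x$ competes for $P_N^\nu$ and $q\in\Pi_N$, then $(qx^{(j)})'\in\Pi_{2N+m-3}$. Hence $(Z_x(0),Z_x(1),J_x)$ is a moment trajectory, and
$$D_N^\nu\le P_N^\nu\le P_N<\infty.$$

Take a moment trajectory with $\varphi(b)=D_N^\nu$, and let $x$ be the polynomial of Proposition 4.2. Put $\rho=\rho_{N,R}$ and $\vartheta=\rho/(\rho+\delta)$. By (N2), the last paragraph of the proof of Lemma 5.1 applies at every $t$ with $y=0$. Thus $(1-\vartheta)x+\vartheta\bar x$ competes for $P_N$, and
$$P_N\le(1-\vartheta)D_N^\nu+\vartheta M.$$
Since $P_N\ge V$, this gives $D_N^\nu\ge P_N-\kappa\rho$ with $\kappa=(M-V)/\delta$.

The argument applies to Lebesgue measure as well, and $D_N\le V\le P_N$. All five values therefore lie in $[P_N-\kappa\rho,\,P_N]$. □

The next theorem shows that neither the exponent nor the choice of polynomials can be improved. The obstruction is related to Korovkin's bound for positive polynomial operators [3].

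**Theorem 5.3** *For each $\alpha\in(0,2]$ there is a family of scalar second order problems, indexed by $\tau\in[0,1]$, which are bounded with $R=3$ and satisfy $(T_\alpha)$ with $L=2$ and (N2) with $r=1/2$. They are autonomous when $\alpha=2$, and they have the following properties.*

*(i) For $\tau=1/2$ and all $N\ge2$, one has $V-D_N\ge\frac12(8N+4)^{-\alpha}$.*

*(ii) For every $N$-dimensional linear space $\mathcal S$ of absolutely continuous arcs, some problem of the family satisfies $V-\sup_{\mathcal S}I^*\ge\frac14(2N+2)^{-\alpha}$.*

*Proof.* The cost is $x(1)$. For $\alpha<2$ take
$$C(t)=[-|t-\tau|^\alpha,3]\times[-3,3]\times[0,1],\qquad Q=[-3,3]\times\{0\},\qquad\tilde x=0.$$
For $\alpha=2$ take
$$C=[0,3]\times[-3,3]\times[2,3],\qquad Q=[-3,3]\times\{-2\tau\},\qquad\tilde x=(t-\tau)^2.$$
Condition (3) holds with $\eta=0$. Indeed, $|t-\tau|^\alpha$ is $\alpha$-Hölder with constant $1$ for $\alpha\le1$. For $\alpha>1$ its derivative is bounded by $2$, and its first order Taylor remainder by $2|s-t|^\alpha$. The arc $\bar x=\tilde x+\frac12+\frac14t^2$ verifies (N2).

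For feasible $x$, the difference $x-\tilde x$ is convex with zero initial slope, so it is nondecreasing. It is nonnegative at $\tau$, hence at $1$. Thus $\tilde x$ is optimal.

Let $I^*(p)>-\infty$, so that $p(1)=(-1,0)$. Put $f=-p_0'$, whence $p_0(0)=\int_0^1f-1$. The first coordinate of $Z_{\tilde x}(0)$ can be changed by $\pm1$ within $Q$. That of $J_{\tilde x}(t)$ can be changed by $\pm|t-\tau|^\alpha$ within $C(t)$. Therefore (2) gives
$$V-I^*(p)\ge\Big|1-\int_0^1f\,dt\Big|+\int_0^1|t-\tau|^\alpha|f(t)|\,dt.\tag{14}$$

(i) If $f\in\Pi_{N-1}$, then $g(\theta)=f(\frac{1-\cos\theta}2)\sin\theta$ is a trigonometric polynomial of degree at most $N$, with $\int_{-\pi}^\pi|g|=4\|f\|_{L^1}$. Estimating its Fourier coefficients gives $|g|\le\frac2\pi(2N+1)\|f\|_{L^1}$.

Put $\sigma=1/(8N+4)$. For $|t-\frac12|<\sigma$ we have $\sin\theta_t\ge2/\pi$, so $|f(t)|\le(2N+1)\|f\|_{L^1}$. This interval therefore carries at most half of $\|f\|_{L^1}$. The right side of (14) is at least
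$$\Big|1-\int_0^1 f\Big|+\frac{\sigma^\alpha}2\Big|\int_0^1 f\Big|\ge\frac{\sigma^\alpha}2.$$

(ii) Put $\sigma=1/(2N+2)$. Divide $[0,1]$ into intervals $I_0,\dots,I_N$ of length $2\sigma$, with midpoints $\tau_i$. Suppose that the asserted bound fails for every $\tau_i$. By (14), the space $\{-p_0':p\in\mathcal S\}$ contains functions $f_i$ with
$$\int_0^1f_i>\frac34,\qquad\int_{[0,1]\setminus I_i}|f_i|<\frac14.$$
The matrix $\big(\int_{I_j}f_i\big)$ is then strictly diagonally dominant. So $f_0,\dots,f_N$ are linearly independent, contradicting $\dim\mathcal S=N$. □

The right side of (14) never vanishes. In these problems, therefore, the Euler–Lagrange and transversality conditions have no absolutely continuous solution, although Corollary 5.1 applies.

**Example 5.1** Let $m=2$ and $n=1$, and consider
$$\text{minimize }x'(1),\qquad x'(t)\ge0,\qquad x(0)=0,\quad x'(0)=1.$$
Here $C=\mathbb R\times[0,\infty)\times\mathbb R$. Conditions $(T_2)$ and (N2) hold, the latter with $\bar x=t$. The arc $t-t^2/2$ is optimal, and $V=0$.

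Finiteness of $I^*(p)$ requires both $p_1\equiv0$ and $p(1)=(0,-1)$. Hence $\sup(P_C^*)=-\infty$. Thus the equality of values in [11, Theorem 5.2] needs an additional hypothesis, and the regularization in Theorem 5.1(iii) cannot be omitted.

Now let $p\in\Pi_N$ with $p(1)=(0,-1)$, and put $S=\int_0^1\big(|p_0'|+(p_1'+p_0)_+\big)dt$. Then $p_1(t)-p_1(0)\le S$ for all $t$, so $p_1(0)\ge-S-\|p_1\|_{L^1}$. Consequently
$$-I_R^*(p)=p_1(0)+R\big(S+\|p_1\|_{L^1}\big)\ge(R-1)\|p_1\|_{L^1}.$$
Expansion in Legendre polynomials gives $1=|p_1(1)|\le(N+1)^2\|p_1\|_{L^1}$. Therefore
$$V-D_{N,R}\ge\frac{R-1}{(N+1)^2}.$$
In the autonomous case, (13) thus has the correct order in $R$ and $N$ simultaneously. For this problem the restriction $R_N=o(N^2)$ in Theorem 5.1(iii) is also necessary.

## 6. Conclusion

For bounded convex DFIs of any order, under nondegeneracy or solvability of the Euler–Lagrange conditions, polynomial adjoint arcs close the duality gap at the order $N^{-\alpha}$. In the autonomous case this order is $N^{-2}$, and it is optimal among all linear spaces of adjoint arcs. Under (N2) the same order holds for feasible polynomial trajectories and for the primary and dual problems on Gauss nodes. For unbounded graphs, infimal convolution with a slowly growing multiple of the norm recovers the primary value, even when the original gap is infinite. The rates use condition $(T_\alpha)$. For merely measurable time dependence only the convergence in Theorem 3.2 is asserted.

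## References

[1] A.A. Ahmadi and B. El Khadir, Time-varying semidefinite programs, arXiv:1808.03994.

[2] D. Bampou and D. Kuhn, Polynomial approximations for continuous linear programs, *SIAM J. Optim.*, **22** (2012), 628–648.

[3] R.A. DeVore, The Approximation of Continuous Functions by Positive Linear Operators, Springer, Berlin, 1972.

[4] E. de Klerk and M. Laurent, Worst-case examples for Lasserre's measure-based hierarchy for polynomial optimization on the hypercube, *Math. Oper. Res.*, **45** (2020), 86–98.

[5] K. Fan, Minimax theorems, *Proc. Nat. Acad. Sci. USA*, **39** (1953), 42–47.

[6] K. Fang and H. Fawzi, The sum-of-squares hierarchy on the sphere and applications in quantum information theory, *Math. Program.*, **190** (2021), 331–360.

[7] G. Gasper, Positivity and the convolution structure for Jacobi series, *Ann. of Math.*, **93** (1971), 112–118.

[8] W.W. Hager, Convex control and dual approximations, Parts I and II, *Control Cybernet.*, **8** (1979), nos. 1 and 2.

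[9] W.W. Hager, J. Liu, S. Mohapatra, A.V. Rao and X.-S. Wang, Convergence rate for a Gauss collocation method applied to constrained optimal control, arXiv:1607.02798.

[10] C. Hermosilla and P. Wolenski, A characteristic method for fully convex Bolza problems over arcs of bounded variation, *SIAM J. Control Optim.*, **57** (2019), 2873–2901.

[11] E.N. Mahmudov, Infimal convolution and duality in convex optimal control problems with second order evolution differential inclusions, arXiv:1906.06872.

[12] E.N. Mahmudov, On the duality theory for problems with higher order differential inclusions, arXiv:1906.07721.

[13] E.N. Mahmudov, Optimal control of differential inclusions with endpoint and state constraints and duality, arXiv:2009.07721.

[14] T. Pennanen and A.-P. Perkkiö, Duality in convex problems of Bolza over functions of bounded variation, arXiv:1309.2121.

[15] R.T. Rockafellar, Existence and duality theorems for convex problems of Bolza, *Trans. Amer. Math. Soc.*, **159** (1971), 1–40.

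[16] R.T. Rockafellar, State constraints in convex control problems of Bolza, *SIAM J. Control*, **10** (1972), 691–715.

[17] R.T. Rockafellar and R.J.-B. Wets, Variational Analysis, Springer, Berlin, 1998.

[18] G. Szegő, Orthogonal Polynomials, 4th ed., Amer. Math. Soc., Providence, 1975.
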